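# Bounded multistep inertia cannot force strong convergence for firmly nonexpansive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-step inertial iteration of a fixed firmly nonexpansive operator in real Hilbert space. We prove that for every $k$ and every prescribed bounded family of inertial parameters, of arbitrary signs, there is such an operator on $\ell^2$, having a fixed point, whose iterates fail to converge in norm. The same conclusion follows for the inertial proximal point algorithm for maximal monotone operators with a constant proximal parameter, and for the inertial Krasnosel'skiĭ–Mann iteration with a constant relaxation parameter in $[1/2,1]$. Two examples show that the conclusion fails if the extrapolation may keep using the starting point, or if the relaxation parameter may alternate between two values.

**MSC:** 47H05, 47H09, 47J25, 65K10.

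**Keywords:** Firmly nonexpansive operator; Hilbert space; Hybrid projection algorithm; Inertial multistep method; Strong convergence.

## 1. Introduction

Ha, Reich, Tuyen and Thu [1] solve the mixed split feasibility problem by repeating three operations. The first is the extrapolation

$$b_n=a_n+\sum_{j=1}^k\theta_n^j(a_{n-k+j}-a_{n-k+j-1}).\tag{1.1}$$

The second is a fixed point step taken from $b_n$. The third projects $a_0$ onto an intersection of half-spaces, in the manner of Haugazeau (see [2]). They obtain strong convergence for all bounded inertial parameters. We ask whether the third operation can be omitted once these parameters are chosen well. Assume that

**(A1)** $k\ge1$, and $\{\theta_n^j\}_{n\ge0}$, $j=1,\dots,k$, are bounded real sequences, prescribed independently of the operator.

**(A2)** $T$ is a firmly nonexpansive operator on a real Hilbert space, and $\operatorname{Fix}(T)\ne\emptyset$.

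The iteration under study is

$$a_{n+1}=T(b_n).\tag{1.2}$$

Weak convergence of inertial iterations is known under various restrictions on the parameters; see [3] for one step, [4] for two steps and [5,6] for several steps. Strongly convergent versions usually add a projection step, as in [1], or an anchor point, as in [7].

Without inertia, strong convergence can fail. Counterexamples were given by Genel and Lindenstrauss [8], Güler [9] and Hundal [10]; see also [11]. The closest earlier result is due to Bauschke and Tung [12]. They exhibit a composition of two projections for which no *one-step* inertial sequence with *nonnegative* terms gives strong convergence. Their argument propagates a monotone quantity along the iterates and relies on the sign of the parameters.

Signs and additional steps could make a real difference. A recursion with coefficients of both signs can store information about $a_0$ in small differences of consecutive iterates, and so imitate an anchor (see Example 5.2). This leads to two questions.

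**Question 1:** Is there a choice of $k$ and of bounded parameters for which (1.2) converges strongly for every $T$ satisfying (A2)?

**Question 2:** Does the answer change if the relaxation of $T$ varies from step to step?

We answer Question 1 in the negative (Theorem 3.1) and Question 2 in the affirmative (Example 5.2).

**Remark 1.1.** Our operator depends on the parameters. We do not claim that it is a gradient step or the proximal mapping of a convex function. The theorem therefore concerns fixed point problems and monotone inclusions, including the fixed point form of the problem in [1]. It makes no assertion about the case in which all constraints are given by metric projections. Within their setting, [9–12] use more special operators than we do, while we treat many more algorithms.

Section 2 contains the tools, Section 3 the main theorem, Section 4 its corollaries and Section 5 the examples.

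## 2. Preliminaries

All Hilbert spaces are real and separable, and $\mathbb C$ is identified with $\mathbb R^2$. We write $t^\pm=\max\{\pm t,0\}$. An operator $T$ is firmly nonexpansive if

$$\langle (I-T)x-(I-T)y,\;Tx-Ty\rangle\ge0\quad\text{for all }x,y,$$

or equivalently, if $2T-I$ is nonexpansive.

**Lemma 2.1** (Kirszbraun and Minty; see [13]).

(i) *A Lipschitz map from a subset of a Hilbert space into that space extends to the whole space with the same constant. Hence firmly nonexpansive maps have firmly nonexpansive extensions.*

(ii) *If $A:\mathbb R^d\to\mathbb R^d$ is continuous and monotone, then $I+A$ is bijective and its inverse is nonexpansive.*

Put $D=\{z\in\mathbb C:|z-\frac12|\le\frac12\}$. A nonzero $z$ lies in $D$ exactly when $\operatorname{Re}(1/z-1)\ge0$.

**Lemma 2.2** (Bernstein; see [14]). *A polynomial $p$ of degree at most $n$ satisfies $\max_D|p'|\le2n\max_D|p|$.*

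**Lemma 2.3.** *Let $0<r<1/2$. There is a constant $C$ such that, for each integer $L\ge1$, some probability measure $\nu_L$ on $\{z\in D:|z|\ge r\}\cup\{|z|=r\}$ satisfies*

$$\int z^j\,d\nu_L=0\quad(j>L),\qquad\int|1-z|^2\,d\nu_L\le C/L^2.$$

**Proof.** Let $\phi$ map the unit disc conformally onto the Jordan domain $\operatorname{int}D\cup\{|z|<r\}$. It extends continuously to the boundary, and we normalize it by $\phi(0)=0$ and $\phi(1)=1$. By reflection, $\phi$ is analytic near $1$. Thus $|1-\phi(\zeta)|\le C|1-\zeta|$ on the unit circle.

Let $u(\zeta)$ be the polynomial $\sum_{i=0}^L\sin\frac{\pi(i+1)}{L+2}\,\zeta^i$, normalized in $L^2$ of the circle. Then $\|(1-\zeta)u\|_{L^2}\le C/L$. Take for $\nu_L$ the image under $\phi$ of $|u|^2$ times normalized arc length. The moments vanish because $|u|^2$ has frequencies in $[-L,L]$, while $\phi^j$ has only frequencies at least $j$. ∎

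**Signals.** Put $\kappa=k+1$. When $b_{n-1}$ is computed from a sequence $x$, it has the form

$$B_n(x)=\sum_{i=1}^{\kappa}\gamma_{n,i}x_{n-i},\qquad\sum_i\gamma_{n,i}=1,\qquad\sum_i|\gamma_{n,i}|\le W,$$

where $W\ge1$ does not depend on $n$. Define the residual $g_n(x)=B_n(x)-x_n$ for $n\ge1$. Then

$$x\text{ converges}\ \Longrightarrow\ g_n(x)\to0.\tag{2.1}$$

Some parameter choices force $T$ to be evaluated twice at the same point, and we must keep track of this. In a vector space with basis $\epsilon_0,\epsilon_1,\dots$, put $\xi_n=\epsilon_0$ for $n\le0$. For $n\ge1$, put $\xi_n=\xi_m$ if $B_n(\xi)=B_m(\xi)$ for some $1\le m<n$, and $\xi_n=\epsilon_n$ otherwise. For $n,m\ge1$, write $n\sim m$ if $\xi_n=\xi_m$.

A *signal* is the image of $\xi$ under a linear map into a Hilbert space. For a signal, $n\sim m$ implies $x_n=x_m$ and $g_n(x)=g_m(x)$. A recursion $x_n=R_n(B_n(x))$ with $x_{-k}=\dots=x_0$ produces a signal whenever $R_n=R_m$ for $n\sim m$. All recursions below are of this kind.

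We add an index $*$, which represents the fixed point. It is larger than every integer and equivalent only to itself, and we set $x_*=0$ and $g_*(x)=0$. For $n,m\in\{1,2,\dots\}\cup\{*\}$, write $\Delta x=x_n-x_m$ and

$$Q(x)=Q_{nm}(x)=\langle\Delta g(x),\Delta x\rangle .$$

Inequalities between such arrays are meant for all $n,m$. A signal with $Q(x)\ge0$ is called an *orbit*.

**Lemma 2.4.** *A signal $x$ is an orbit if and only if $x_n=T(B_n(x))$ for all $n\ge1$, for some firmly nonexpansive $T$ with $T(0)=0$. If $Q_{nm}(x)\ge0$ for $n,m\in\{1,\dots,N,*\}$, then $x_0,\dots,x_N$ is the beginning of an orbit.*

**Proof.** The inequalities say that the assignment $B_n(x)\mapsto x_n$, $0\mapsto0$ is well defined and firmly nonexpansive. Apply Lemma 2.1(i). ∎

This description of iterates by inequalities is familiar from performance estimation [15]. The array $Q$ is additive under orthogonal direct sums. An orbit satisfies $\|x_n\|\le W^n\|x_0\|$, so a countable direct sum of orbits with square-summable starting points is an orbit.

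## 3. Main results

**Algorithm 1.**

**Step 1.** Choose $a_0$, put $a_{-k}=\dots=a_{-1}=a_0$ and set $n:=0$.

**Step 2.** Compute $b_n$ by (1.1).

**Step 3.** Compute $a_{n+1}=T(b_n)$, set $n\leftarrow n+1$ and return to Step 2.

**Theorem 3.1.** *Suppose that (A1) holds. Then there exist a firmly nonexpansive operator $T:\ell^2\to\ell^2$ with $T(0)=0$ and a point $a_0\in\ell^2$ such that the sequence generated by Algorithm 1 does not converge strongly.*

**Proof.** Every separable Hilbert space embeds in $\ell^2$. By Lemma 2.4, it suffices to derive a contradiction from the assumption

**(S)** *every orbit converges strongly.*

Claims 1–3 provide bounds and a way of repairing violated inequalities. Claims 4–6 show that the limit of a signal can be moved in a prescribed direction by small, essentially one-signed residuals that last a finite time. Claim 7 uses such moves to follow a nonconvergent path.

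**Claim 1.** *There is $M\ge1$ such that $\sup_n\|x_n\|\le M\|x_0\|$ for every orbit $x$.*

Otherwise there are orbits $x^i$ with $\|x_0^i\|\le2^{-i}$ and $\sup_n\|x_n^i\|\ge i$. Their direct sum is an unbounded orbit, contrary to (S).

Let $E^N_{nm}=1$ if $n\not\sim m$ and $\min\{n,m\}\le N$, and let $E^N_{nm}=0$ otherwise.

**Claim 2.** *For every $N$ there is an orbit $Y^N$ with $Q(Y^N)\ge E^N$.*

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and put $x_0=e_0$. We construct $x_n=\frac12B_n(x)+J(B_n(x))$, defining $J$ one point at a time. We start from $J(0)=0$ and keep the Lipschitz constant of $J$ below $1/4$.

Suppose that the earlier terms lie in $\operatorname{span}\{e_0,\dots,e_{n-1}\}$, and that $x_0$ and the earlier terms with inequivalent indices are linearly independent. If $n$ is equivalent to an earlier index, nothing needs to be defined. Otherwise $B_n(x)$ differs from $0$ and from all earlier $B_m(x)$. Extend $J$ to this point within the same span by Lemma 2.1(i), and add a small nonzero multiple of $e_n$ to the new value. This preserves all the stated properties.

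With $B_*(x)=0$, we obtain

$$Q(x)=\tfrac14\|\Delta B(x)\|^2-\|\Delta J(B(x))\|^2\ge\tfrac3{16}\|\Delta B(x)\|^2 .$$

Thus $x$ is an orbit. By (S), (2.1) and the case $m=*$, we have $B_n(x)\to0$. The points $B_n(x)$ are nonzero, and they are distinct for inequivalent indices. Hence $\inf_{m\not\sim n}Q_{nm}(x)>0$ for each integer $n$, and a multiple of $x$ serves as $Y^N$.

Put $\pi_N=\|Y_0^N\|^2$. Adjoining $\sqrt t\,Y^N$ to a signal raises $Q$ by at least $tE^N$, and raises the squared norm of the starting point by $t\pi_N$.

A *seed* is a real signal $\sigma$ such that $g_n(\sigma)=0$ for all $n>\tau$, for some integer $\tau\ge1$. Given a signal $x$ and a unit vector $v$, put

$$Q^\sigma(x)=Q(x)-\Delta g(\sigma)\,\langle v,\Delta x\rangle .$$

**Claim 3.** *For each seed $\sigma$ there is a constant $C_\sigma$ with the following property. If $Q^\sigma(x)\ge0$ for some unit vector $v$, then $x$ converges and $\sup_n\|x_n\|\le M\|x_0\|+C_\sigma$.*

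Let $R=\max_{n\le N}\|x_n\|$ and $G=\max_n|g_n(\sigma)|$. On $\{1,\dots,N,*\}$ we have $Q(x)\ge-4GR\,E^\tau$. Adjoin $\sqrt{4GR}\,Y^\tau$ and use Lemma 2.4 and Claim 1. This gives

$$R^2\le M^2(\|x_0\|^2+4GR\pi_\tau),$$

so $R\le M\|x_0\|+4M^2G\pi_\tau$. Now repeat the argument with $R=\sup_n\|x_n\|$. It exhibits $x$ as a component of an orbit, so $x$ converges.

In particular, every seed converges, since $Q^\sigma(\sigma)=0$.

A *pair over $\sigma$* is a signal $(y,w)$ in a space $\mathbb R\oplus\mathbb H$ with $y_0=\sigma_0$. Its *force* is $h_n=g_n(\sigma)-g_n(y)$. We always take $v=(1,0)$ for pairs, so that

$$Q^\sigma(y,w)=-\Delta h\,\Delta y+Q(w).$$

Finitely many pairs $(y^i,w^i)$ can be *mixed* with weights $\omega_i\ge0$ of sum one. Set

$$y=\sum_i\omega_iy^i,\qquad w=\bigoplus_i\sqrt{\omega_i}\,(y^i-y,\;w^i).$$

Expanding the products gives

$$h=\sum_i\omega_ih^i,\qquad Q^\sigma(y,w)=\sum_i\omega_iQ^\sigma(y^i,w^i),\qquad\|w_0\|^2=\sum_i\omega_i\|w_0^i\|^2.\tag{3.1}$$

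In Claims 4–6 the seed $\sigma$ is fixed, and $C$ denotes constants that may depend on it. The next claim is the only place where the finite length of the extrapolation is essential.

**Claim 4.** *There is $C_1$ such that, for all sufficiently large $N$, some pair over $\sigma$ satisfies*

$$Q^\sigma(y,w)\ge0,\qquad\|w_0\|\le C_1/N,\qquad\sup_n|h_n|\le C_1/N,\qquad y_n=h_n=0\quad(n>N).$$

Define polynomials by $P_n=1$ and $\Phi_n=\sigma_0$ for $n\le0$, and by

$$P_n(z)=zB_n(P(z)),\qquad\Phi_n(z)=z\big(B_n(\Phi(z))-g_n(\sigma)\big)\qquad(n\ge1).$$

Their degrees are at most $n$, and $P_n(1)=1$. For $z\ne0$, regard $P(z)$ and $\Phi(z)$ as signals in $\mathbb C$, with $v=1$. Then

$$Q(P(z))=\operatorname{Re}(1/z-1)|\Delta P(z)|^2,\qquad Q^\sigma(\Phi(z))=\operatorname{Re}(1/z-1)|\Delta\Phi(z)|^2.\tag{3.2}$$

By Claims 1 and 3, $|P_n|\le M$ and $|\Phi_n|\le C$ on $D$.

Only the last $\kappa$ terms enter $B_n$. By induction, $\Phi_n$ is therefore divisible by $z^{\lceil(n-\tau)/\kappa\rceil}$ for $n>\tau$, and

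$$|\Phi_n(z)|\le C(W|z|)^{(n-\tau)/\kappa},\qquad|P_n(z)|\le(W|z|)^{n/\kappa}\qquad(W|z|\le1).\tag{3.3}$$

We intend to use Lemma 2.3, whose measures charge points outside $D$. At those points (3.2) is negative, so we first show that this deficit can be repaired.

Let $\Gamma$ be the circle with center $1/(4W)$ and radius $1/(8W)$. It lies in the interior of $D$. Write $\|\cdot\|_\Gamma$ for the $L^2$ norm with respect to normalized arc length, and put $\Lambda=20W$. Expansion about the center of $\Gamma$ gives the Bernstein–Walsh type bound

$$|q(z)|\le\Lambda^m\|q\|_\Gamma\qquad(|z|\le1,\ \deg q\le m).\tag{3.4}$$

Put $K=\kappa\log_2(2\Lambda)$, and fix $r>0$ with $(8Wr)^{1/(2\kappa)}\Lambda^K\le1$. Let $|z|=r$ and $2\tau\le n<m$.

*Case 1: $m\le Kn$.* The polynomial $\Delta\Phi$ is divisible by $z^j$, where $j=\lceil n/(2\kappa)\rceil$. Apply (3.4) to the quotient, using $|\zeta|\ge1/(8W)$ for $\zeta\in\Gamma$. We get

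$$|\Delta\Phi(z)|\le(8Wr)^j\Lambda^{Kn}\|\Delta\Phi\|_\Gamma\le\|\Delta\Phi\|_\Gamma .$$

*Case 2: $m>Kn$, including $m=*$.* By (3.4) at the point $1$, we have $\|P_n\|_\Gamma\ge\Lambda^{-n}$. By (3.3), we have $\|P_m\|_\Gamma\le\Lambda^{-n}/2$ and $|\Delta\Phi(z)|\le C\Lambda^{-n}$. Hence $|\Delta\Phi(z)|\le C\|\Delta P\|_\Gamma$.

Since $\Phi$ is uniformly bounded on $|z|=r$, the two cases yield

$$V:=\max_{|z|=r}|\Delta\Phi(z)|^2\le C\big(\|\Delta\Phi\|_\Gamma^2+\|\Delta P\|_\Gamma^2+E^{2\tau}\big).$$

Now regard $P$ and $\Phi$ as signals in $L^2(\Gamma;\mathbb C)$. By (3.2), there is $c_0>0$ such that

$$Q(P)\ge c_0\|\Delta P\|_\Gamma^2,\qquad Q(\Phi)\ge c_0\|\Delta\Phi\|_\Gamma^2-CE^\tau .$$

A direct sum of suitable multiples of $P$, $\Phi$ and $Y^{2\tau}$ is thus an orbit $Y$ with $Q(Y)\ge V$.

Let $L$ be the largest integer with $\tau+\kappa(L+2)\le N$. Consider $\Phi$ as a signal in $L^2(\nu_L;\mathbb C)$, with $v$ the constant function $1$. Since $\nu_L(\{|z|=r\})\le C/L^2$, formula (3.2) gives $Q^\sigma(\Phi)\ge-CL^{-2}V$.

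Let $y$ be the component of $\Phi$ along $v$. Let $w$ consist of the orthogonal component, which starts at $0$, together with a multiple of $Y$ of size $O(1/L)$ that makes $Q^\sigma(y,w)\ge0$. We have

$$y_n=\operatorname{Re}\int\Phi_n\,d\nu_L,\qquad h_n=-\operatorname{Re}\int\frac{1-z}{z}\,\Phi_n\,d\nu_L .$$

By Lemma 2.3, $|h_n|\le C/L$. For $n>N$, the polynomial $\Phi_n$ is divisible by $z^{L+2}$, so both integrals vanish. This proves Claim 4.

The forces just constructed have no definite sign. Call a pair over $\sigma$ a *push* if its force has finite support and

$$Q^\sigma_{nm}(y,w)\ge2(h_n^-+h_m^-)\qquad(n\not\sim m).\tag{3.25}$$

By (3.1), a mixture of pushes is a push.

**Claim 5.** *For every $\eta>0$ there is a push with $\|w_0\|\le\eta$, $\sup_n|h_n|\le\eta$ and $\lim_ny_n\ge-\eta$.*

Let $c,\varepsilon\in(0,1)$ be small. The constants below do not depend on them.

*(a) A family of nonnegative forces.* Given an integer $N_j\ge1$, put

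$$\mu_j=\frac1{4MN_j},\qquad z_j=\frac1{1+\mu_j}.$$

The real orbit $P(z_j)$ has residual $\mu_jP_n(z_j)$, so it tends to $0$ by (S) and (2.1). Lemma 2.2 gives $P_n(z_j)\ge1/2$ for $n\le N_j$. Therefore

$$\psi_n^j=\min\{1,(4P_n(z_j)-1)^+\}$$

equals $1$ for $n\le N_j$, and vanishes for large $n$ and for $n=*$. We call $(s_j,N_j)$, with $0<s_j\le1$, a *pulse*.

Put $\beta(t)=\min\{c,(c-t)^+\}$. For a family of pulses with $\sum\mu_j\le\varepsilon$ and $\sum s_j<\infty$, define $y$ by $y_0=\sigma_0$ and

$$y_n=B_n(y)-g_n(\sigma)+h_n,\qquad h_n=\varepsilon y_n^-+\sum_js_j\mu_j(\psi_n^j)^2\beta(y_n).\tag{3.5}$$

By Lemma 2.1(ii), this determines $y$. Moreover, a small additional force changes any fixed finite part of $y$ only slightly. We show that

$$-\Delta h\,\Delta y\ge-2c^2\sum_js_j\mu_j(\Delta\psi^j)^2,\tag{3.6}$$

even when $y_*$ is replaced by an arbitrary nonnegative number.

Write $\beta=\beta(y)$, $u=y^-$ and $o=(y-c)^+$. Then $-\Delta y=\Delta\beta+\Delta u-\Delta o$. For each $\psi=\psi^j$,

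$$\begin{aligned}
\Delta(\psi^2\beta)\,\Delta\beta&=(\Delta(\psi\beta))^2-(\Delta\psi)^2\beta_n\beta_m\ge-c^2(\Delta\psi)^2,\\
\Delta(\psi^2\beta)\,\Delta u&\ge-2c|\Delta\psi|\,|\Delta u|\ge-c^2(\Delta\psi)^2-(\Delta u)^2,\\
-\Delta(\psi^2\beta)\,\Delta o&\ge0.
\end{aligned}$$

The second line holds because $u_n>u_m$ implies $\beta_n=c$. The third holds because $o_n>o_m$ implies $\beta_n=0$. The term $\varepsilon y^-$ contributes at least $\varepsilon(\Delta u)^2$. Since $\sum s_j\mu_j\le\varepsilon$, summation proves (3.6).

We have $|\Delta\psi^j|\le4|\Delta P(z_j)|$. Hence the orbit $w=\bigoplus_jc\sqrt{32s_j}\,P(z_j)$ satisfies

$$Q^\sigma(y,w)\ge0,\qquad\|w_0\|^2=32c^2\sum_js_j.\tag{3.7}$$

By Claim 3, $y$ converges. By (2.1), $h_n\to0$, so the limit of $y$ is nonnegative.

*(b) Selection of the pulses.* Start without pulses and add them one at a time. If the current solution of (3.5) has a positive limit, stop.

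Otherwise its limit is $0$. To add pulse $j$, choose $N_j'>N_{j-1}$ (with $N_0=0$) such that the current solution satisfies $|y_{N_j'}|\le c/4$. Put $s_j=2^{-b}$, where $b$ is the number of earlier pulses declared bad. Take $N_j>N_j'$ so large that

- Claim 4 applies with $N=N_j$;
- $\mu_j(1+\pi_{N_j'})\le2^{-j}\varepsilon$;
- the new pulse changes each $y_n$ with $n\le N_j'$ by at most $2^{-j}c/20$.

Declare the pulse *good* if the new solution satisfies $y_n<c/2$ for $N_j'<n\le N_j$, and *bad* otherwise. Stop as soon as the sum of $s_j$ over the good pulses reaches $c^{-3/2}$.

Throughout, $\sum s_j\le c^{-3/2}+3$, since the bad pulses contribute at most $2$.

The procedure stops. If it did not, there would be infinitely many bad pulses, for otherwise $s_j$ would be eventually constant. The solution of (3.5) with all the pulses would then be at most $0.3c$ infinitely often and at least $0.45c$ infinitely often. This contradicts the convergence proved in (a).

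When the procedure stops, $\|w_0\|^2\le128\sqrt c$, which we may assume is at most $1$. Claim 3 then gives $0\le h_n\le C\varepsilon$.

If we stopped at a positive limit, then $h$ has finite support. In that case $(y,w)$ is the required push, once $c$ and $\varepsilon$ are small.

It remains to consider the case where the set $\mathcal G$ of good pulses satisfies

$$S:=\sum_{j\in\mathcal G}s_j\ge c^{-3/2}.$$

*(c) Making the force vanish eventually.* Put $R=M(|\sigma_0|+2)+C_\sigma$, and fix $\varphi\in(0,\pi/2)$ with $R\tan\varphi<1$. Let

$$f=(\cos\varphi,-\sin\varphi),\qquad f'=(\sin\varphi,\cos\varphi).$$

Define a signal in $\mathbb R^2$ by $x_0=(\sigma_0,0)$ and

$$x_n=B_n(x)+(h_n^0-g_n(\sigma))(1,0)+\varepsilon'(1-\langle x_n,f\rangle)^+f .$$

Here $h_n^0$ is the force in (3.5), with the selected pulses, evaluated at the first coordinate of $x_n$. Lemma 2.1(ii) applies again. Choose $\varepsilon'>0$ so small that this coordinate is at most $3c/4$ for $N_j'<n\le N_j$, $j\in\mathcal G$. Then

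$$h_n^0\ge\sum_{j\in\mathcal G:\;N_j'<n\le N_j}s_j\mu_jc/4.\tag{3.8}$$

The added residual is a monotone function of $x_n$ and vanishes at $f$. The first coordinate of $f$ is positive. Thus (3.6) shows that $Q^\sigma(x-f,w)\ge0$, with $v=(1,0)$.

By Claim 3, $\|x_n-f\|\le R$, and $x$ converges to some $\bar x$. The second coordinate of (2.1) gives $\langle\bar x,f\rangle\ge1$. The first coordinate of $\bar x$ is therefore at least $\cos\varphi-R\sin\varphi>0$. Consequently $h^0$ has finite support, and $0\le h_n^0\le C\varepsilon$.

Put

$$y^0=\frac{\langle x,f'\rangle}{\sin\varphi},\qquad x'=\frac{\langle x,f\rangle-1}{\sin\varphi}.$$

Then $y_0^0=\sigma_0$, and the force of $y^0$ is $h^0$. Dividing $Q^\sigma(x-f,w)\ge0$ by $\sin^2\varphi$, we obtain

$$-\Delta h^0\Delta y^0+Q(x')+Q(w/\sin\varphi)\ge\cot\varphi\,\Delta g(\sigma)\,\Delta x'\ge-CE^\tau .$$

After adjoining a multiple of $Y^\tau$, we have a pair $(y^0,w^0)$ with

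$$Q^\sigma(y^0,w^0)\ge0,\qquad\|w_0^0\|\le C,\qquad\sup_n|y_n^0|\le C.$$

*(d) Cancelling the negative forces.* For $j\in\mathcal G$, take the pair from Claim 4 with $N=N_j$. Its force is bounded by $4MC_1\mu_j$ and vanishes after $N_j$. Mix these pairs with $(y^0,w^0)$, using the weights

$$\omega_0=16MC_1\sqrt c,\qquad\omega_j=(1-\omega_0)s_j/S .$$

For small $c$ these weights are nonnegative, and

$$4MC_1\mu_j\omega_j\le\omega_0s_j\mu_jc/4 .$$

By (3.8), the force of pair $j$ is compensated for $N_j'<n\le N_j$. The force $h$ of the mixture therefore has finite support and satisfies

$$|h_n|\le C\varepsilon,\qquad h_n^-\le C\sum_{j\in\mathcal G:\;n\le N_j'}\mu_j .$$

Adjoining multiples of the orbits $Y^{N_j'}$ makes the mixture a push. This increases the squared norm of its starting point by at most $C\sum\mu_j\pi_{N_j'}\le C\varepsilon$.

The resulting push satisfies $\|w_0\|^2\le C(\sqrt c+\varepsilon)$ and $\lim y_n=\omega_0\lim y_n^0\ge-C\sqrt c$. Taking $c$ and $\varepsilon$ small proves Claim 5.

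**Claim 6.** *Suppose that $\delta>0$ and $\lim\sigma_n\le-2\delta$. For all $\eta>0$ and $N$, there is a push with $\|w_0\|\le\eta$ such that $d=y-\sigma$ satisfies*

$$d_n\to\delta,\qquad-\eta\le d_n\le\delta+\eta\quad\text{for all }n,\qquad|d_n|\le\eta\quad(n\le N).$$

Apply Claim 5 with a tolerance less than $\min\{1,\delta,\eta\}$. Claim 3 bounds the resulting difference $d$ by a constant $R$ that depends only on $\sigma$, and the limit of $d$ is at least $\delta$. Since $d_0=0$ and $g(d)=-h$, any fixed finite part of $d$ tends to $0$ with the tolerance.

Fix an integer $J\ge2R/\eta$. Choose successively $J$ such pushes, with differences $d^i\to D_i$, and integers $N=N_0<N_1<\dots<N_J$ so that

$$|d_n^i|\le\eta/2\quad(n\le N_{i-1}),\qquad|d_n^i-D_i|\le\eta/2\quad(n>N_i).$$

Mix them with weights $\omega_i=\delta/(JD_i)\le1/J$. Give the remaining weight to the trivial push $(\sigma,0)$.

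The mixed difference tends to $\delta$ and is at most $\eta/2$ in absolute value for $n\le N$. For any $n$, at most one $i$ satisfies $N_{i-1}<n\le N_i$, and its contribution has absolute value at most $R/J\le\eta/2$. Every other contribution is within $\omega_i\eta/2$ of $0$ or of $\delta/J$. This proves Claim 6.

**Claim 7.** *There is an orbit that does not converge.*

We use a path through successive coordinate planes, an idea taken from Hundal's example [10]. Start at $p_0=e_0$, and put $\rho_0=1$. For $l=0,1,\dots$, identify $\operatorname{span}\{e_l,e_{l+1}\}$ with $\mathbb C$, with $e_l=1$ and $e_{l+1}=\mathrm i$. Multiply the point $\rho_le_l$ successively $2^{l+4}$ times by

$$q=(1-2\varphi^2)e^{\mathrm i\varphi},\qquad\varphi=\pi2^{-l-5}.$$

This arc ends at $\rho_{l+1}e_{l+1}$, where $\rho_{l+1}\ge\rho_l(1-\pi^22^{-l-5})$. Hence $\rho_l\ge1/3$ for all $l$.

List all the points as $p_0,p_1,\dots$, and write $p_j-p_{j-1}=\delta_jv_j$ with $\delta_j>0$ and $\|v_j\|=1$. Then $\|p_j\|\le1$, $\delta_j\to0$, and

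$$\langle v_j,p_{j-1}\rangle\le-2\delta_j,\qquad0\le\langle v_j,p_i-p_j\rangle\le2\quad(i\ge j).\tag{3.9}$$

The first inequality follows from $2|q|^2-3\operatorname{Re}q+1\le8\varphi^4-\varphi^2/2\le0$. Within an arc, the lower bound in the second holds because the directions differ by less than $\pi/2$. The projection of a later point onto the plane of the arc lies between $0$ and the endpoint of the arc. Both of these points satisfy the lower bound, so the later point does too.

Let $X^0$ be the constant signal $p_0$, and put $N_0=0$. Suppose that $X^{j-1}$ converges to $p_{j-1}$ and has finitely many nonzero residuals. By (3.9), Claim 6 applies to the seed $\sigma^j=\langle X^{j-1},v_j\rangle$ with

$$\delta=\delta_j,\qquad N=N_{j-1},\qquad\eta=\eta_j:=2^{-j}\min\{1/100,r_1,\dots,r_{j-1}\}.$$

Denote the resulting push, force and difference by $(y^j,w^j)$, $h^j$ and $d^j$. Put

$$X^j=X^{j-1}+d^jv_j .$$

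Choose $\tau_j\ge1$ such that $h_n^j=0$ for $n>\tau_j$. Then choose $r_j>0$ so small that $t_j:=4r_j\max_n|h_n^j|$ satisfies $t_j\pi_{\tau_j}\le2^{-j}$. Finally, choose $N_j>\max\{N_{j-1},\tau_j\}$ such that $|d_n^j-\delta_j|\le\eta_j$ for $n>N_j$.

For each $n$, the points $X_n^j$ converge as $j\to\infty$. Their limits form a signal $X$, and $g(X)=-\sum_jh^jv_j$. Write

$$\langle X,v_j\rangle=y^j+u^j,\qquad u^j=\sum_{i>j}\langle v_j,v_i\rangle d^i .$$

We have $\sum_{i>j}\eta_i\le r_j$, so $|u_n^j|\le r_j$ for $n\le N_j$. If $N_{i-1}<n\le N_i$ with $i>j$, then $u_n^j$ is within $r_j$ of $\langle v_j,p-p_j\rangle$ for some point $p$ of the segment $[p_{i-1},p_i]$. By (3.9),

$$-r_j\le u_m^j\le2+r_j\qquad\text{for all }m,\text{ including }m=* .$$

If $h_n^j\ne0$, then $n\le\tau_j<N_j$. It follows that

$$h_n^j(u_m^j-u_n^j)\ge-2r_j|h_n^j|-2(h_n^j)^- .$$

Adding the same inequality with $n$ and $m$ interchanged, and using the definition of a push, we get

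$$Q^{\sigma^j}(y^j,w^j)-\Delta h^j\Delta u^j\ge-t_jE^{\tau_j}.$$

Summation over $j$ gives

$$Q(X)+\sum_jQ(w^j)+\sum_jt_jQ(Y^{\tau_j})\ge0.\tag{3.10}$$

To justify the infinite sums, apply the same calculation to $X^J$ and the indices $j\le J$. It produces orbits whose starting points are bounded independently of $J$. By Claim 1, $\sum_j\|w_n^j\|^2<\infty$ for every $n$. Thus

$$X\oplus\bigoplus_jw^j\oplus\bigoplus_j\sqrt{t_j}\,Y^{\tau_j}$$

is a well-defined signal, and (3.10) says that it is an orbit.

Finally, $\|X_{N_j}-p_j\|\le\delta_j+1/100$. The sequence $\{p_j\}$ contains all the orthogonal points $\rho_le_l$, and $\rho_l\ge1/3$. Hence $X$ is not a Cauchy sequence.

Claim 7 contradicts (S), and the theorem is proved. ∎

## 4. Corollaries

In this section, (A1) holds, $b_n$ is given by (1.1), and the starting points coincide.

**Corollary 4.1.** *For every $\lambda>0$, there are a maximal monotone operator $A$ on $\ell^2$ with $0\in A(0)$ and a starting point for which*

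$$a_{n+1}=(I+\lambda A)^{-1}b_n$$

*does not converge strongly.*

**Proof.** Every firmly nonexpansive operator defined on the whole space is the resolvent of a maximal monotone operator [13]. Apply this to the operator of Theorem 3.1 and rescale. ∎

**Corollary 4.2.** *For every $\alpha\in[1/2,1]$, there are a nonexpansive operator $S$ on $\ell^2$ with a fixed point and a starting point for which*

$$a_{n+1}=(1-\alpha)b_n+\alpha S(b_n)$$

*does not converge strongly.*

**Proof.** Take $S=(1-\frac1{2\alpha})I+\frac1{2\alpha}(2T-I)$, with $T$ as in Theorem 3.1. ∎

The convergence proof in [1, Theorem 3.1] uses only the firm nonexpansiveness of the projections onto the constraint sets. It therefore also applies when these projections are replaced by firmly nonexpansive operators and the constraint sets by their fixed point sets. We call this the fixed point form of the algorithm.

**Corollary 4.3.** *Consider the fixed point form of [1, Algorithm 1], with a constant parameter $\alpha_n=\alpha\in[1,2)$. Replace its projection steps by the assignment $a_{n+1}=c_n$, where $c_n$ is the output of its Step 3. Then there is a consistent problem on which the iterates do not converge strongly.*

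**Proof.** Replace the projection onto the first constraint set by $S=I-(I-T)/\alpha$. This operator is firmly nonexpansive and has the same fixed points as $T$. Make all other constraints void. The step size rule of [1] then gives $c_n=b_n-\alpha(b_n-Sb_n)=T(b_n)$. ∎

## 5. Examples

Let $T$ satisfy (A2). Halpern's iteration

$$x_0=a_0,\qquad x_{n+1}=\frac1{n+2}a_0+\frac{n+1}{n+2}Tx_n$$

converges strongly to the projection of $a_0$ onto $\operatorname{Fix}(T)$ [16].

**Example 5.1.** Suppose that the extrapolation may use $a_0$ at every step. Taking

$$b_n=\frac{a_0+na_n}{n+1}$$

in (1.2) gives $b_n=x_n$, and $\{a_n\}$ converges strongly. Thus the restriction to the last $k+1$ iterates cannot be removed from Theorem 3.1.

**Example 5.2.** Eliminating $a_0$ from two consecutive Halpern steps gives the known identity (see [17])

$$(n+2)x_{n+1}=(n+1)(x_n+Tx_n)-nTx_{n-1}.$$

Consider $a_{n+1}=(1-\alpha_n)b_n+\alpha_nT(b_n)$, with $\alpha_{2n}=1/2$ and $\alpha_{2n+1}=1$. Put $b_0=b_1=a_0$ and

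$$b_{2n+2}=b_{2n+3}=\frac{2(n+1)a_{2n+1}-na_{2n}}{n+2}.$$

These extrapolations have the form (1.1) with $k=3$ and bounded parameters. By induction, $b_{2n}=b_{2n+1}=x_n$. Hence $\{a_n\}$ converges strongly for every $T$ satisfying (A2). Thus the relaxation parameter in Corollary 4.2 cannot be allowed to vary freely in $[1/2,1]$.

## 6. Conclusions

For a fixed firmly nonexpansive operator, no prescribed bounded inertial rule with finitely many steps guarantees strong convergence, whatever the signs of its parameters. In the fixed point form of the hybrid algorithm of [1], with a constant parameter in $[1,2)$, the projection steps therefore cannot be replaced by a better choice of inertia.

The proof does not cover unbounded or adaptively chosen inertial parameters. It also leaves undecided the case of Corollary 4.2 with a constant relaxation parameter below $1/2$.
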